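# The gap ratio of 2-link inequalities for multilinear 0-1 optimization problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how well the 2-link inequalities of Crama and Rodríguez-Heck approximate the convex and concave envelopes of a multilinear polynomial when they do not describe them. Our measure is the gap ratio: the largest quotient, over all coefficients and all points of the unit cube, of the gap left by a relaxation and the gap between the envelopes. The standard linearization has infinite ratio as soon as two monomials share two variables. We prove that the 2-links always make the ratio finite. For every family of monomials of degree at most $d$, the ratio is the square root of a density parameter of the family, up to factors depending only on $d$. For fixed $d$, its worst case on $n$ variables is $\Theta(n^{(d-1)/2})$, which extends the known bilinear bound to every degree. For $m$ monomials of arbitrary degree, the ratio is at most $m^{O(\log m)}$. Conversely, every polyhedral relaxation with finite ratio implies a weak form of all 2-links. For fixed degree, no system of $N$ inequalities in the original variables improves their ratio by more than a factor $O(\sqrt{\log N})$.

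**Keywords—** multilinear binary optimization, standard linearization, 2-link inequalities, convex envelopes

## 1 Introduction

Let $\mathcal S$ be a nonempty family of subsets of $[n]=\{1,\dots,n\}$, each of size at least two. We call its members monomials, and we write $m=|\mathcal S|$ and $d=\max_{S\in\mathcal S}|S|$. We consider the polynomials

$$f(x)=\sum_{S\in\mathcal S}a_S\prod_{i\in S}x_i+\sum_{i\in[n]}a_ix_i+a_0 \tag{1}$$

with arbitrary real coefficients. Replacing each product by a variable $y_S$ turns $f$ into an affine function $L_f(x,y)$. Optimizing $f$ over $\{0,1\}^n$ amounts to optimizing $L_f$ over

$$P^*_{SL}=\operatorname{conv}\Big\{(x,y) : x\in\{0,1\}^n,\ y_S=\prod_{i\in S}x_i\ \ \forall S\in\mathcal S\Big\}.$$

For $B\subseteq[n]$, put $w(B)=\sum_{i\in B}(1-x_i)$. The *standard linearization polytope* $P_{SL}$ is defined by $x\in[0,1]^n$ and

$$0\le y_S\le x_i,\qquad y_S\ge 1-w(S),\qquad \forall S\in\mathcal S,\ i\in S. \tag{2}$$

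Crama and Rodríguez-Heck [7] introduced the *2-links*

$$y_S\le y_T+w(T\setminus S),\qquad \forall S,T\in\mathcal S. \tag{3}$$

We denote by $P^{2links}_{SL}$ the set of points of $P_{SL}$ that satisfy (3). It is proved in [7] that $P^{2links}_{SL}=P^*_{SL}$ when $m=2$, and that this can fail when $m=3$. The experiments reported there nevertheless show large gains on instances with hundreds of monomials.

Later work has produced larger classes of inequalities, such as flower, running intersection and spanning-tree inequalities [8, 9, 10]. It has also identified families for which various relaxations are exact [6, 8, 9], and compared flower inequalities with recursive McCormick relaxations [13, 17]. Here we ask a different question: *what do the 2-links guarantee when they are not exact?*

We use the measure of Luedtke, Namazifar and Linderoth [14], which compares the gap of a relaxation at each point with the gap between the envelopes of $f$. For bilinear functions, Boland, Dey, Kalinowski, Molinaro and Rigterink [4] proved that the worst ratio of $P_{SL}$ is $\Theta(\sqrt n)$. This does not carry over to degree three. For $f=x_1x_2x_3-x_1x_2x_4$ at the point $(\frac12,\frac12,1-\varepsilon,1-\varepsilon)$, with $\varepsilon\le\frac12$, the gap of $P_{SL}$ is $1$, whereas by (3) the envelopes differ by at most $2\varepsilon$. We are not aware of an earlier analogue of the bound of [4] for higher degrees and arbitrary signs.

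Our main contribution is such an analogue, with $P^{2links}_{SL}$ in place of $P_{SL}$. Up to factors depending only on $d$, it determines the ratio of each individual family $\mathcal S$. We also bound the ratio in terms of $m$ alone, and we characterize the polyhedral relaxations with finite ratio. Finally, we address the question in [7] about linking three or more monomials. For fixed $d$ and $k$, all valid inequalities on at most $k$ monomials together improve the ratio of the 2-links by at most a constant factor.

Section 2 defines the gap ratio. Section 3 estimates the gap between the envelopes at half-integral points. Section 4 proves the main result, and Section 5 treats few monomials of arbitrary degree. Section 6 compares the 2-links with other relaxations, and Section 7 lists open questions.

## 2 Definition and properties of the gap ratio

By a *relaxation* we mean a polytope $Q$ with $P^*_{SL}\subseteq Q\subseteq P_{SL}$.

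**Definition 1.** *For a relaxation $Q$, a polynomial $f$ of the form (1) and $x\in[0,1]^n$, let*

$$\operatorname{gap}_Q(f,x)=\max_{y:(x,y)\in Q}L_f(x,y)-\min_{y:(x,y)\in Q}L_f(x,y).$$

*We write $\operatorname{gap}^*$ when $Q=P^*_{SL}$. The* gap ratio *$\rho(Q)$ is the least $\rho$ such that $\operatorname{gap}_Q(f,x)\le\rho\,\operatorname{gap}^*(f,x)$ for all $f$ and $x$. It is infinite if there is no such number.*

The quantity $\operatorname{gap}^*(f,x)$ is the difference between the concave and convex envelopes of $f$ over $[0,1]^n$ [16]. By continuity, $\rho(Q)$ does not change if we only allow nonzero coefficients and interior points $x$.

**Remark 1.** *The values of $L_f(x,y)$ with $(x,y)\in P^*_{SL}$ are exactly the expectations $\mathbb E f(\xi)$, where $\xi$ is a random 0-1 vector with mean $x$. Hence $\operatorname{gap}^*(f,x)$ is nonnegative and concave in $x$. On a face of the cube, it depends only on the restriction of $f$ to that face.*

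**Definition 2.** *A* trace *on $X\subseteq[n]$ is a set $S\cap X$ of size at least two, where $S\in\mathcal S$. The* trace density *of $\mathcal S$ is*

$$\tau=\max_{\emptyset\ne X\subseteq[n]}\frac{\text{number of distinct traces on }X}{|X|}.$$

Taking for $X$ two indices of a monomial shows that $\tau\ge\frac12$. When $d=2$, $\tau$ is the largest edge-to-vertex ratio of a subgraph of $\mathcal S$.

Our upper bounds use the 2-links only through the next property.

**Proposition 1. Admissible vectors.** *If $(x,y)$ and $(x,y')$ belong to $P^{2links}_{SL}$, then $u=y-y'$ satisfies*

$$|u_S|\le x_j,\qquad |u_S|\le w(S\setminus\{j\}),\qquad\forall S\in\mathcal S,\ j\in S, \tag{4}$$

$$|u_S-u_T|\le w(S\triangle T),\qquad\forall S,T\in\mathcal S. \tag{5}$$

*Inequalities (4) also hold for points of $P_{SL}$.*

*Proof.* By (2), both $y_S$ and $y'_S$ lie in $[0,x_j]$ and in $[1-w(S),x_j]$. By (3), both $y_S-y_T$ and $y'_S-y'_T$ lie in $[-w(S\setminus T),w(T\setminus S)]$. The right-hand sides of (4) and (5) are the lengths of these intervals. □

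We call $u\in\mathbb R^{\mathcal S}$ *admissible at $x$* if it satisfies (4) and (5).

## 3 Half-integral points

Let $z\in\{0,\frac12,1\}^n$ and $X=\{i:z_i=\frac12\}$. A monomial $S$ *survives* at $z$ if $z_i\neq0$ for all $i\in S$ and $|S\cap X|\ge2$. We partition the surviving monomials into *classes* according to their trace on $X$. Writing $a(A)=\sum_{S\in A}a_S$, we define

$$\nu(f,z)=\sum_{A\text{ class at }z}|a(A)|.$$

This is the sum of the absolute values of the nonlinear coefficients that remain when we fix $x_i=z_i$ for $i\notin X$ and collect equal terms.

This section compares $\nu(f,z)$ with $\operatorname{gap}^*(f,z)$. We rely on three classical inequalities, in which $\sigma$ is a uniformly random vector of signs $\pm1$.

* *Hypercontractivity* [15, Theorem 9.22]. If $g$ has degree at most $k$, then $(\mathbb E\,g(\sigma)^2)^{1/2}\le e^k\,\mathbb E|g(\sigma)|$.
* *Bernstein's inequality* [5]. If $p$ is a univariate polynomial of degree at most $k$, then $|p'(0)|\le k\max_{|t|\le1}|p(t)|$.
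* *Hoeffding's inequality* [11]. For a real vector $c$ and $s\ge0$, $\Pr[\,|\sum_i c_i\sigma_i|>s\|c\|_2\,]\le2e^{-s^2/2}$.

The first estimate belongs to the circle of Bohnenblust–Hille and Sidon inequalities, where the role of density is well known [2, 3, 12]. Its proof adapts the random partition and greedy assignment of Barak et al. [1] so that all marginals are preserved.

**Proposition 2. Bounded degree.** *For every half-integral $z$,*

$$\nu(f,z)\le d^2\,12^d\sqrt\tau\;\operatorname{gap}^*(f,z).$$

*Proof.* Put $\gamma=\operatorname{gap}^*(f,z)$. Fix $x_i=z_i$ for $i\notin X$, and substitute $\sigma_i=2x_i-1$ for $i\in X$. Then $f$ becomes $g(\sigma)=\sum_{U\subseteq X}c_U\sigma^U$, where $\sigma^U=\prod_{i\in U}\sigma_i$.

Let $\mathcal D$ consist of the subsets of $X$ of size at least two that are contained in a monomial. Every $U$ with $|U|\ge2$ and $c_U\ne0$ is in $\mathcal D$. The absolute values of the coefficients of $\prod_{i\in U}(2x_i-1)$ sum to $3^{|U|}$, so

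$$\nu(f,z)\le3^d\sum_{U\in\mathcal D}|c_U|. \tag{6}$$

1. Consider a subfamily of $\mathcal D$ with union $Y$. Each of its members lies in a trace on $Y$, so it has at most $(2^d-d-1)\tau|Y|$ members. By Hall's theorem, we can choose a *head* $h(U)\in U$ for each $U\in\mathcal D$ so that no index is chosen more than $\lceil(2^d-d-1)\tau\rceil\le2^d\tau$ times.

2. Fix $G\subseteq X$. For $j\in G$, define the following functions of $(\sigma_i)_{i\in X\setminus G}$, with expectations taken over uniform signs:
$$\varphi_j=\sum_{U\in\mathcal D:\ U\cap G=\{j\}}c_U\,\sigma^{U\setminus\{j\}},\qquad \psi_j=\tfrac12\big(\operatorname{sign}\varphi_j-\mathbb E\operatorname{sign}\varphi_j\big).$$
Then $|\psi_j|\le1$, $\mathbb E\varphi_j=\mathbb E\psi_j=0$ and $\mathbb E\varphi_j\psi_j=\frac12\mathbb E|\varphi_j|$.

3. Let $t\in[-1,1]$. Draw the signs outside $G$ uniformly. Given these, draw the signs $\sigma_j$, $j\in G$, independently with means $t\psi_j$. The expectation of $g$ is
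$$p(t)=\sum_U c_U\,t^{|U\cap G|}\;\mathbb E\Big[\sigma^{U\setminus G}\prod_{j\in U\cap G}\psi_j\Big].$$
This polynomial has degree at most $d$, and $p'(0)=\frac12\sum_{j\in G}\mathbb E|\varphi_j|$. Every sign has unconditional mean zero. By Remark 1, $p$ therefore maps $[-1,1]$ into an interval of length $\gamma$. Subtracting the midpoint of that interval and applying Bernstein's inequality gives $\sum_{j\in G}\mathbb E|\varphi_j|\le d\gamma$.

4. By hypercontractivity, step 1 and the Cauchy–Schwarz inequality,
$$d\gamma\ \ge\ e^{-(d-1)}\sum_{j\in G}\Big(\sum_{U\in\mathcal D:\ U\cap G=\{j\}}c_U^2\Big)^{1/2}\ \ge\ \frac{e^{-(d-1)}}{\sqrt{2^d\tau}}\sum_{U\in\mathcal D:\ U\cap G=\{h(U)\}}|c_U|.$$

Now put each index of $X$ in $G$ independently with probability $1/d$. The event $U\cap G=\{h(U)\}$ has probability at least $\frac1d(1-\frac1d)^{d-1}\ge\frac1{ed}$. Averaging step 4 yields $\sum_{U\in\mathcal D}|c_U|\le d^2e^d\sqrt{2^d\tau}\,\gamma$. We conclude by (6), since $3\sqrt2\,e<12$. □

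The second estimate does not involve the degree. It uses the halving idea behind the partial identification method of Wigderson and Yehudayoff [18].

**Proposition 3. Few monomials.** *For every half-integral $z$,*

$$\nu(f,z)\le K_m\operatorname{gap}^*(f,z),\qquad\text{where } K_m=4m\,(2m)^{\lfloor\log_2m\rfloor}.$$

*Proof.* We work in the cube $[0,1]^X$, whose centre is $z$. Let $g$ be the restriction of $f$, let $b_R$ denote its coefficients, and put $\gamma=\operatorname{gap}^*(f,z)$. For disjoint $U,W\subseteq X$ with $|U|\ge2$, let $\mathcal A(U,W)$ be the set of monomials of $g$ that contain $U$ and avoid $W$. It has at most $m$ members.

Fix the variables of $W$ to 0 and those outside $U\cup W$ to 1. Let $z'$ be the centre of the resulting face. Up to sign, $\sum_{R\in\mathcal A(U,W)}b_R$ is the alternating sum of $g$ over the vertices of this face. The even vertices and the odd vertices both have barycentre $z'$, because $|U|\ge2$. Since $z$ is the midpoint of $z'$ and $\mathbf 1-z'$, Remark 1 gives

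$$\Big|\sum_{R\in\mathcal A(U,W)}b_R\Big|\le2^{|U|-1}\operatorname{gap}^*(g,z')\le2^{|U|}\gamma. \tag{7}$$

We claim that if $\mathcal A=\mathcal A(U,W)$ has fewer than $2^{h+1}$ members, then $|b_R|\le2^{|U|}(2m)^h\gamma$ for all $R\in\mathcal A$. For $h=0$, this is (7).

Let $h\ge1$. Call $R\in\mathcal A$ *ordinary* if, for some index $i$, at most half of the members of $\mathcal A$ agree with $R$ on whether they contain $i$. Such an index lies outside $U\cup W$. Add it to $U$ if $i\in R$, and to $W$ otherwise. By induction, $|b_R|\le2^{|U|+1}(2m)^{h-1}\gamma$.

Two distinct members disagree on some index, so at most one member is not ordinary. By (7), the absolute value of its coefficient is at most

$$2^{|U|}\gamma\,\big(1+2(m-1)(2m)^{h-1}\big)\le2^{|U|}(2m)^h\gamma.$$

This proves the claim. Apply it to each nonlinear monomial $R$ of $g$, with $U$ a pair in $R$, $W=\emptyset$ and $h=\lfloor\log_2m\rfloor$, and sum over $R$. □

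For lower bounds we use random signs, as in [4]. Let $z_X$ be the point equal to $\frac12$ on $X$ and to $1$ elsewhere.

**Proposition 4. Random signs.** *Let $\mathcal R$ be a set of $M\ge1$ traces on $X$. For each $R\in\mathcal R$, choose $S_R\in\mathcal S$ with $S_R\cap X=R$. For uniformly random $\varepsilon\in\{\pm1\}^{\mathcal R}$, let $f_\varepsilon=\sum_{R\in\mathcal R}\varepsilon_R\prod_{i\in S_R}x_i$. With probability greater than $\frac12$,*

$$\operatorname{gap}^*(f_\varepsilon,z_X)\le4\sqrt{M|X|}.$$

*Proof.* At each of the $2^{|X|}$ vertices of the face with centre $z_X$, the value of $f_\varepsilon$ is a sum of at most $M$ independent signs. Its absolute value exceeds $2\sqrt{M|X|}$ with probability at most $2e^{-2|X|}$. As $|X|\ge2$, these probabilities add up to at most $8/e^4<\frac12$. Remark 1 completes the proof. □

## 4 The case of bounded degree

We can now state the main result.

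**Theorem 1.** *For every family $\mathcal S$ of degree $d$ and trace density $\tau$,*

$$\frac{\sqrt\tau}{8d}\ \le\ \rho\big(P^{2links}_{SL}\big)\ \le\ d^3\,12^d\sqrt\tau.$$

For bilinear functions it suffices to examine half-integral points, because the vertices of $P_{SL}$ are then half-integral [14]. We replace that argument by a multiscale one. We round the coordinates of $x$ in order of their distance to $\{0,1\}$, and we use the 2-links to control the error each time monomials merge.

*Proof.* **Upper bound.** Fix $f$, $x$ and a vector $u$ admissible at $x$. By Proposition 1, it is enough to show that

$$\sum_{S\in\mathcal S}a_Su_S\le d^3\,12^d\sqrt\tau\;\operatorname{gap}^*(f,x). \tag{8}$$

Let $v$ be a 0-1 vector nearest to $x$, and let $\delta_i=|x_i-v_i|\le\frac12$. Let $0=t_0<t_1<\dots<t_q=\frac12$ be the distinct numbers among $0,\frac12,\delta_1,\dots,\delta_n$. Define half-integral points $z^0,\dots,z^q$ by setting $z^j_i=\frac12$ if $\delta_i>t_j$, and $z^j_i=v_i$ otherwise.

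1. We have the convex combination
$$x=\sum_{j=0}^{q-1}2(t_{j+1}-t_j)\,z^j, \tag{9}$$
because the points with $z^j_i=\frac12$ have total weight $2\delta_i$.

2. If $S$ does not survive at $z^j$, then $|u_S|\le(d-1)t_j$. Indeed, either $z^j_i=0$ for some $i\in S$, so that $x_i\le t_j$, or all but at most one $i\in S$ have $z_i^j=1$, so that $1-x_i\le t_j$. In both cases (4) applies.

3. If $S$ and $T$ are in the same class at $z^j$, then $|u_S-u_T|\le2(d-1)t_j$. Indeed, $S\triangle T$ has at most $2(d-2)$ elements, each with $1-x_i\le t_j$, and (5) applies.

4. A monomial that does not survive at $z^j$ does not survive at $z^{j+1}$. The members of a class at $z^j$ either all lie in one class at $z^{j+1}$, or all fail to survive there. No monomial survives at $z^q=v$.

We next construct vectors $u^q,u^{q-1},\dots,u^0\in\mathbb R^{\mathcal S}$ such that

(a) $u^j$ is constant on each class at $z^j$, and zero on the monomials that do not survive at $z^j$;

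(b) $|u_S-u^j_S|\le(d-1)t_j$ for all $S$;

(c) $|u^j_S-u^{j+1}_S|\le(d-1)(t_{j+1}-t_j)$ for all $S$ and $j<q$.

Take $u^q=0$, which satisfies (b) by steps 2 and 4. Suppose that $u^{j+1}$ is given. If $S$ does not survive at $z^j$, set $u^j_S=0$. Then (b) follows from step 2, and (c) holds because $u^{j+1}_S=0$.

Now let $A$ be a class at $z^j$. By step 4, $u^{j+1}$ is constant on $A$. The numbers $u_S$, $S\in A$, thus lie in the interval $J$ of length $2(d-1)t_{j+1}$ centred at this constant. By step 3, they lie in a subinterval of $J$ of length exactly $2(d-1)t_j$. Let $u^j$ take the midpoint of this subinterval as its value on $A$. Then (a)–(c) hold.

Since $t_0=0$, property (b) gives $u^0=u$. For $j<q$, the vector $u^j-u^{j+1}$ is constant on the classes at $z^j$ and vanishes elsewhere. Hence (c) implies

$$\sum_Sa_Su_S=\sum_{j=0}^{q-1}\sum_Sa_S\,(u^j_S-u^{j+1}_S)\le(d-1)\sum_{j=0}^{q-1}(t_{j+1}-t_j)\,\nu(f,z^j).$$

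By Proposition 2, the right-hand side is at most

$$\frac{d-1}{2}\,d^2\,12^d\sqrt\tau\ \sum_{j=0}^{q-1}2(t_{j+1}-t_j)\operatorname{gap}^*(f,z^j).$$

By (9) and concavity, the last sum is at most $\operatorname{gap}^*(f,x)$. This proves (8).

**Lower bound.** Let $X\subseteq[n]$. Put $\pi(\emptyset)=1$ and $\pi(\{i\})=\frac12$ for $i\in X$. For each trace $R$ on $X$, choose any

$$\pi(R)\in\Big[\frac{d-|R|}{2(d-1)},\ \frac{d-|R|+1}{2(d-1)}\Big]\subseteq\Big[0,\frac12\Big].$$

Set $y_S=\pi(S\cap X)$. Then $(z_X,y)$ satisfies (2). To check (3), we distinguish three cases.

* If $T\cap X\subseteq S\cap X$, then $y_S\le y_T$ by the choice of the intervals.
* If $S\cap X=\emptyset$, then (3) reads $y_T\ge1-w(T)$, which is part of (2).
* Otherwise, $y_S\le\frac12\le w(T\setminus S)$.

The values $\pi(R)$ vary independently in intervals of length $1/(2(d-1))$. Therefore

$$\operatorname{gap}_{P^{2links}_{SL}}(f,z_X)\ge\frac{\nu(f,z_X)}{2(d-1)}. \tag{10}$$

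Choose $X$ attaining $\tau$, and apply Proposition 4 to all $M=\tau|X|$ traces on $X$. We obtain a polynomial with $\nu(f_\varepsilon,z_X)=M$ and $\operatorname{gap}^*(f_\varepsilon,z_X)\le4\sqrt{M|X|}$. By (10), the ratio is at least $\sqrt\tau/(8(d-1))$. □

**Corollary 1.** *Fix $d\ge2$. Among families of degree at most $d$, the largest gap ratio of $P^{2links}_{SL}$ is*

* *$\Theta(n^{(d-1)/2})$ for families on $n$ variables;*
* *$\Theta(m^{(d-1)/(2d)})$ for families with at most $m$ monomials;*
* *$\Theta(\sqrt\Delta)$ for families in which each variable occurs in at most $\Delta$ monomials.*

*Proof.* The number of traces on $X$ is at most $\min\{|X|^d,\ m,\ \Delta|X|/2\}$. Hence $\tau$ is at most each of $n^{d-1}$, $m^{1-1/d}$ and $\Delta/2$.

Conversely, the family of all $d$-subsets of $[q]$ has $\binom qd$ monomials, each variable occurs in $\binom{q-1}{d-1}$ of them, and $\tau\ge\binom qd/q$. In each case, take $q$ as large as allowed. □

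**Remark 2.** *Consider the family of all subsets of size at least two of the $2\times2$ windows of an image. It contains the monomials of the vision instances of [7]. Here $d=4$ and $\Delta\le28$, so the ratio of the 2-links is bounded independently of the size of the image.*

**Remark 3.** *An exponential factor in $d$ is unavoidable in the upper bound. Let $\mathcal S$ consist of all subsets of $[d]$ of size at least two, so that $\tau\le2^d$. For $f=\prod_{i\in[d]}(1-2x_i)$, at the centre of the cube we have $\nu=3^d-2d-1$ and $\operatorname{gap}^*\le2$. By (10), the ratio is at least $(3^d-2d-1)/(4(d-1))$.*

## 5 The case of few nonlinear monomials

The two-monomial theorem of [7] holds in every degree. The next result is an approximate version of it for any number of monomials.

**Theorem 2.** *For every family of $m$ monomials, whatever their degrees and the number of variables,*

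$$\rho\big(P^{2links}_{SL}\big)\le16\,m^2\ln(8m)\,(2m)^{\lfloor\log_2m\rfloor}.$$

A monomial may now contain many variables that are close to 1 but matter collectively. We therefore replace the points $z^j$ by a random half-integral point.

*Proof.* Fix $f$, $x$ and a vector $u$ admissible at $x$, and define $v$ and $\delta_i$ as before.

Let $s_1<s_2<\cdots$ be the distinct positive values of $u$, and let $s_0=0$. The positive part of $u$ is the sum over $k$ of $s_k-s_{k-1}$ times the indicator vector of $\{S:u_S\ge s_k\}$. Treat the negative part in the same way. This writes $\sum_Sa_Su_S$ as a sum of at most $m$ terms $\pm\theta\,a(A)$. In each term, $\theta>0$, $A\neq\emptyset$, and $|u_S|\ge\theta$ and $|u_S-u_T|\ge\theta$ whenever $S\in A$ and $T\notin A$. By admissibility,

$$x_j\ge\theta,\qquad w(S\setminus\{j\})\ge\theta,\qquad w(S\triangle T)\ge\theta\qquad(S\in A,\ j\in S,\ T\notin A). \tag{11}$$

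In particular, $\theta\le1$. Put $L=2\ln(8m)>4$. It suffices to prove, for each term, that

$$\theta\,|a(A)|\le2LK_m\operatorname{gap}^*(f,x). \tag{12}$$

Put each $i\in[n]$ in a set $X$ independently, with probability $p_i=\min\{1,L\delta_i/\theta\}$. Let $z$ be equal to $\frac12$ on $X$ and to $v$ elsewhere.

1. Let $S\in A$. If $i\in S$ and $v_i=0$, then $\delta_i=x_i\ge\theta$, so $p_i=1$. Thus $z$ has no zero in $S$.

2. Sort the indices of $S\in A$ by decreasing $1-x_i$, and deal them alternately into two sets. By (11), applied with $j$ the first index, each of the two sets $B$ has $w(B)\ge\theta/2$. Either some $i\in B$ has $p_i=1$, or by step 1 every $i\in B$ has $p_i=L(1-x_i)/\theta$. So $X$ misses $B$ with probability at most $e^{-L/2}$. If $X$ meets both sets, then $S$ survives.

3. Let $S\in A$ and $T\notin A$. Suppose that $v_i=0$ for some $i\in S\triangle T$. If $i\in X$, then $S\cap X\ne T\cap X$. If $i\notin X$, then $i\in T$ by step 1, and $T$ does not survive. Suppose instead that $v_i=1$ throughout $S\triangle T$. Then by (11), $X$ misses $S\triangle T$ with probability at most $e^{-L}$. Thus $S$ and $T$ lie in the same class with probability at most $e^{-L}$.

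Since $2me^{-L/2}+m^2e^{-L}<\frac12$, the set $A$ is a union of classes at $z$ with probability at least $\frac12$. Therefore $\mathbb E\,\nu(f,z)\ge|a(A)|/2$.

Let $\lambda=\theta/L<\frac14$, and define $x'$ by $x=\lambda\,\mathbb Ez+(1-\lambda)x'$. The coordinate $x'_i$ is obtained by moving from $v_i$ towards $1-v_i$ by the amount $(\delta_i-\lambda p_i/2)/(1-\lambda)$, which lies in $[0,1]$. So $x'\in[0,1]^n$. By Remark 1 and Proposition 3,

$$\operatorname{gap}^*(f,x)\ge\lambda\,\mathbb E\operatorname{gap}^*(f,z)\ge\frac{\theta}{L}\cdot\frac{|a(A)|}{2K_m}.$$

This is (12). □

## 6 Comparison with other relaxations

We first show that a weak form of the 2-links is necessary for a finite ratio. We then limit what further inequalities can gain.

### 6.1 Relaxations with finite ratio

**Theorem 3.** *For a relaxation $Q$, the following statements are equivalent.*

(i) *$\rho(Q)$ is finite.*

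(ii) *For all $S,T\in\mathcal S$, every $(x,y)\in Q$ with $w(S\triangle T)=0$ satisfies $y_S=y_T$.*

(iii) *For some $\mu\ge1$, the inequalities $y_S\le y_T+\mu\,w(S\triangle T)$, $S,T\in\mathcal S$, are valid for $Q$.*

*Proof.* Assume (i), and let $f=\prod_{i\in S}x_i-\prod_{i\in T}x_i$. If $w(S\triangle T)=0$, then $L_f$ vanishes at all points of $P^*_{SL}$ above $x$. Hence $\operatorname{gap}^*(f,x)=0$, and so $\operatorname{gap}_Q(f,x)=0$. Thus $L_f$ vanishes at all points of $Q$ above $x$, which gives (ii).

Assume (ii). At each of the finitely many vertices of $Q$, the inequalities in (iii) hold for all large $\mu$. This gives (iii).

Assume (iii). If $(x,y)$ and $(x,y')$ are in $Q$, then $(y-y')/(2\mu)$ is admissible at $x$. So (i) follows from (8). □

**Corollary 2.** *The ratio $\rho(P_{SL})$ is finite if and only if no two monomials share two variables.*

*Proof.* If no two monomials share two variables, the 2-links are implied by (2) [7], and Theorem 1 applies. If $S\neq T$ and $|S\cap T|\ge2$, then at $x=z_{S\cap T}$ the variables $y_S$ and $y_T$ range independently over $[0,\frac12]$. This violates (ii). □

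A recursive McCormick relaxation of a cubic family writes each monomial as $(x_ix_j)x_k$ for one chosen pair $\{i,j\}$. It introduces one variable for each chosen pair and linearizes every product of two factors. We regard it as a relaxation by projecting out the new variables.

**Corollary 3.** *For the three-monomial family $\{123,124,134\}$ of [7], every recursive McCormick relaxation has infinite ratio.*

*Proof.* Exchanging indices 2 and 3 if necessary, assume that the pair chosen for $123$ is not $\{1,2\}$. At $x=(\frac12,\frac12,1,1)$, give each variable the value of the product that it represents. Both factors of $y_{123}$ equal $\frac12$, so $y_{123}$ can be moved anywhere in $[0,\frac12]$ while $y_{124}=\frac14$. This violates (ii). □

The quadratic number of 2-links cannot be reduced in the original variables, even by using other inequalities.

**Proposition 5.** *Let $\mathcal S=\{\{1,2,j\}:3\le j\le m+2\}$ and $n=m+2$. Every system of linear inequalities in $(x,y)$ that defines a relaxation with finite ratio has at least $m(m-1)$ members.*

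*Proof.* Take an ordered pair $(j,l)$ of distinct indices in $\{3,\dots,n\}$. Let $z$ have $z_1=z_2=\frac12$, $z_j=z_l=1$ and all other coordinates 0. The point $(z,y)$ with $y_S=\prod_{i\in S}z_i$ belongs to $P^*_{SL}$. By (ii), any increase of $y_{12j}$ alone takes it out of the relaxation. So some inequality $L_g\ge0$ of the system is tight at this point and has a negative coefficient on $y_{12j}$. We assign this inequality to $(j,l)$.

Write $g=x_1x_2\sum_{i\ge3}b_ix_i+\ell(x)$, with $\ell$ affine. Validity means that $g\ge0$ on $\{0,1\}^n$. Since $g(z)=0$, the polynomial $g$ vanishes on the face with centre $z$. Consequently $\ell$ does not involve $x_1$ or $x_2$, $\ell(z)=0$, and $b_l=-b_j>0$. Setting $x_1=0$ shows that $\ell\ge0$ on the cube.

Suppose that the same inequality is assigned to another pair $(j',l')$, with point $z'$. Then $\ell$ vanishes on the smallest face of the cube that contains $z$ and $z'$. Start from $z$ and set $x_1=x_2=1$.

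* If $j'\ne j$, then $j'\ne l$ as well, because $b_{j'}<0<b_l$. Raising $x_{j'}$ to 1 gives $g=b_{j'}<0$.
* If $j'=j$, then $z'_l=0$. Lowering $x_l$ to 0 gives $g=-b_l<0$.

Both cases contradict validity, so distinct pairs receive distinct inequalities. □

### 6.2 Stronger relaxations

**Theorem 4.** *Let $Q$ be a relaxation defined, in the variables $(x,y)$, by $N\ge1$ arbitrary inequalities together with any number of inequalities that each involve at most $k$ of the variables $y_S$. Then*

$$\rho(Q)\ge(4e)^{-d}\sqrt{\frac{\tau}{k+\ln(4N)}}.$$

*Proof.* Choose $X$ attaining $\tau$. For some $r\in\{2,\dots,d\}$, the set $\mathcal R$ of traces of size $r$ on $X$ has $M\ge\tau|X|/(d-1)$ members.

For a polynomial $g$ of the form (1), fix the variables outside $X$ to 1 and expand the result as $\sum_Uc_U(g)\sigma^U$, as in Proposition 2. For $\varepsilon\in\{\pm1\}^{\mathcal R}$, define the linear functional

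$$\Lambda_\varepsilon(g)=c_\emptyset(g)+\eta\sum_{R\in\mathcal R}\varepsilon_R\,c_R(g),\qquad\text{where }\ \eta=\frac{e^{-d}}{\sqrt{2^d\,(k+\ln(4N))}}.$$

Set $y^\varepsilon_S=\Lambda_\varepsilon(\prod_{i\in S}x_i)$. Since $\Lambda_\varepsilon(1)=1$ and $\Lambda_\varepsilon(x_i)=(z_X)_i$, we have $L_g(z_X,y^\varepsilon)=\Lambda_\varepsilon(g)$ for all $g$.

Every inequality defining $Q$ has the form $L_g\ge0$ with $g\ge0$ on $\{0,1\}^n$. Hypercontractivity gives

$$c_\emptyset(g)=\mathbb E|g|\ge e^{-d}\|c(g)\|_2.$$

The inequality therefore holds at both $(z_X,y^{\varepsilon})$ and $(z_X,y^{-\varepsilon})$ provided that

$$\Big|\sum_{R\in\mathcal R}\varepsilon_R\,c_R(g)\Big|\le\sqrt{2^d\,(k+\ln(4N))}\;\|c(g)\|_2. \tag{13}$$

If $g$ has at most $k$ nonlinear monomials, then at most $2^dk$ of the numbers $c_R(g)$ are nonzero. In that case (13) holds for every $\varepsilon$, by the Cauchy–Schwarz inequality. For each of the other $N$ inequalities, Hoeffding's inequality shows that a random $\varepsilon$ violates (13) with probability at most $1/(2N)$.

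Thus both points belong to $Q$ with probability at least $\frac12$. We can choose such an $\varepsilon$ for which the conclusion of Proposition 4 also holds. All members of $\mathcal R$ have size $r$, so $c_R(f_\varepsilon)=2^{-r}\varepsilon_R$ for $R\in\mathcal R$. Hence

$$\operatorname{gap}_Q(f_\varepsilon,z_X)\ge\Lambda_\varepsilon(f_\varepsilon)-\Lambda_{-\varepsilon}(f_\varepsilon)=2^{1-r}\eta M.$$

Dividing by $4\sqrt{M|X|}$ gives $\rho(Q)\ge\eta\sqrt\tau/(2^{d+1}\sqrt{d-1})$. The statement follows because $2\sqrt{d-1}\le2^{d/2}$. □

For fixed $d$, Theorems 1 and 4 show that every such relaxation satisfies

$$\rho\big(P^{2links}_{SL}\big)=O\big(\sqrt{k+\ln(4N)}\big)\cdot\rho(Q),$$

uniformly over all families $\mathcal S$. Links among a bounded number of monomials thus gain at most a constant factor. Polynomially many arbitrary inequalities gain at most a factor $O(\sqrt{\log n})$.

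## 7 Conclusions

We have measured the 2-links by their worst pointwise gap relative to the envelopes. Inequalities on single monomials give an infinite ratio whenever two monomials share two variables. Links between pairs always give a finite ratio, of order $\sqrt\tau$ for fixed degree. Links between any fixed larger number of monomials leave that order unchanged. These are worst-case statements with large constants, and they do not exclude substantial gains from longer links on particular objective functions.

Three questions remain. First, the worst ratio for $m$ monomials of arbitrary degree lies between $\Omega(m^{\log_23}/\log m)$, by Remark 3, and $m^{O(\log m)}$, by Theorem 2. We do not know whether it is polynomial. Second, we have not determined the best base of the exponential factor in Theorem 1. Third, Theorem 4 concerns systems in the original variables, and we do not know whether extended formulations of polynomial size obey a similar bound.
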